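# SMOOTHER LOSS, CHEAPER NOISE: OPTIMAL RATES UNDER TELESCOPING GRADIENT DEFENSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient defense *telescopes* if its perturbations have bounded partial sums. TIDE, a recent defense against gradient inversion, obtains a $T^{-2/3}$ nonconvex convergence rate from this property. We ask for the best rate that telescoping allows when the perturbations are otherwise arbitrary and the server may run any algorithm. For smooth losses with Lipschitz $p$-th derivative, we prove that the minimax expected squared gradient norm is $\Theta(T^{-2p/(2p+1)})$, with no logarithmic factors. Thus $T^{-2/3}$ is optimal for $p=1$, and every further derivative improves the rate, although the server sees only perturbed gradients. The optimal server measures small gradient changes by interpolating between distant probes. The lower bound comes from an explicit deterministic defense that needs no knowledge of the loss beyond its gradient stream. Both bounds extend to perturbations that accumulate at any sublinear polynomial rate. For TIDE's own Gaussian noise and $p\ge4$, the same server attains $O(1/T)$, the rate of noiseless gradient descent.

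## 1 INTRODUCTION

Clients in federated learning perturb their gradients to hinder reconstruction of their data, and the perturbations slow training. TIDE (Anonymous, 2027) limits the slowdown by making them cancel over time. Its expected squared gradient norm decays as $T^{-2/3}$, against $T^{-1/2}$ for the independent noise of DPSGD. Its authors note that the lower bound of Arjevani et al. (2023) does not cover such noise, which leaves open how good the new rate is.

The analysis of TIDE needs only that the partial sums of the perturbations stay bounded. Pruning and quantization with error feedback share this property whenever their buffers are bounded. Their perturbations are biased and data-dependent, so there is no fixed noise distribution for a server to exploit. The analysis also uses only Lipschitz gradients, whereas the sigmoid activations in TIDE's experiments have derivatives of all orders. We therefore ask: *what does telescoping alone guarantee, and does the answer depend on the smoothness of the loss?*

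Let $B$ bound the partial sums, $\Delta$ the initial loss gap, and $l_p$ the Lipschitz constant of the $p$-th derivative. We show that for large $T$ the minimax rate is

$$\Theta\Big(\big(l_p^{1/p}\Delta B/T\big)^{2p/(2p+1)}\Big).$$

Our contributions are the following.

- **A faster server.** LEVER recovers the clean gradient at every point of an adaptively chosen path, through any telescoping defense. It improves $T^{-2/3}$ to $T^{-4/5},T^{-6/7},\dots$ without any change at the client.
- **A matching lower bound.** The ECHO defense delays the part of each gradient that points in a direction the server has not seen. No randomized server beats LEVER's rate against it. For $p=1$, this shows that TIDE's bound is the best that telescoping can give.
- **No loss in rate for Gaussian TIDE.** For $p\ge4$, TIDE's noise costs only a constant factor in rounds relative to noiseless gradient descent.

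## 2 RELATED WORK

**Perturbations That Cancel.** Differenced noise appears in Orvieto et al. (2022). Koloskova et al. (2023) analyze gradient descent with linearly correlated noise and show that the $O(\eta^2)$ floor for differenced noise at step size $\eta$ is tight already on a quadratic. The same floor arises in error feedback (Stich & Karimireddy, 2020). Lu et al. (2022) obtain rates between $T^{-1/2}$ and $T^{-2/3}$ for SGD from a bound on window averages of gradient errors, and Definition 3.1 is modeled on their condition. These works study specific update rules. We know of no earlier minimax rate for the class of telescoping perturbations.

**Higher-Order Smoothness and Gradient Tracking.** The closest antecedent of LEVER is implicit gradient transport (Arnold et al., 2019), which queries an extrapolated point. Cutkosky & Mehta (2020) combine it with normalized steps to obtain $O(\epsilon^{-7/2})$ complexity for unbiased noise and $p=2$. High-order finite differences in stochastic approximation go back to Fabian (1967). Hierarchies of gradient differences are used by Zhou et al. (2018) and Asi et al. (2021). Our addition is a probe length that grows as the measured displacement shrinks, which handles biased errors for every $p$ without a logarithmic loss. Our accelerated variant uses the online-to-nonconvex conversion of Cutkosky et al. (2023) with extragradient steps (Korpelevich, 1976).

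**Lower Bounds.** We use the hard losses of Carmon et al. (2020) and a rotation argument in the style of Woodworth & Srebro (2016). Slowing such a chain by withholding its next coordinate is an idea of Arjevani et al. (2023), used for compression by Huang et al. (2022). ECHO must also repay what it withholds, and it does so without knowing the hidden coordinates. For exact gradients and $p=2$, the optimal complexity $\epsilon^{-7/4}$ was settled by Zhou (2026) for deterministic methods and by Zhang et al. (2026) for randomized ones.

## 3 TELESCOPING DEFENSES AND THE SERVER'S PROBLEM

### 3.1 Interaction Model

In round $t$ the server broadcasts a model $w_t\in\mathbb R^d$ and receives

$$y_t=\nabla f(w_t)+\zeta_t .$$

The server chooses $w_t$ from earlier releases and its own randomness, and outputs $\hat w$ after $T$ rounds. The defense chooses $\zeta_t$. It may be randomized, and it may depend on $f$ and on the whole history, including $w_t$. As in the theory of TIDE, gradient clipping is inactive. We write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

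### 3.2 Conditions on the Defense and the Server

**Definition 3.1 (Cancellation Condition).** A defense is *$(B,\kappa)$-cancelling*, for $B,\kappa>0$, if for every loss, every server and all fixed $t\ge0$, $n\ge1$,

$$\Big\|\sum_{i=1}^n q_i\,\zeta_{t+i}\Big\|_{\rm rms}\le Bn^{-\kappa},\qquad q_i=\frac1n. \tag{1}$$

It is *telescoping* if this holds with $\kappa=1$. It is *weighted $(B,\kappa)$-cancelling* if (1) holds for some known weights that depend only on $n$ and sum to one.

Independent noise has $\kappa=1/2$, and TIDE has $\kappa=1$ (Section 5).

**Convergence condition.** Fix a class of losses and $\kappa\in(0,1]$. Let $T^*(\epsilon)$ be the least $T$ such that, in every dimension, some $T$-round server guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ for all losses in the class and all $(B,\kappa)$-cancelling defenses.

## 4 LEVER AND ECHO: AN OPTIMAL SERVER AND A WORST-CASE DEFENSE

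**Assumption 4.1 (Smoothness of Order $p$).** *The gradient $\nabla f$ is $l_1$-Lipschitz, the derivative $D^pf$ is $l_p$-Lipschitz in operator norm, and $f(0)-\inf f\le\Delta$.*

**Notational convention.** For a target accuracy $\epsilon$, put

$$r=(\epsilon/l_p)^{1/p},\qquad m=(B/\epsilon)^{1/\kappa},\qquad \theta=\frac{p}{(p-1)\kappa},$$

with $\theta=\infty$ for $p=1$. Within distance $r$ of a point, the gradient is $\epsilon$-close to a polynomial of degree $p-1$. Measuring one gradient to accuracy $\epsilon$ takes $\lceil m\rceil$ rounds. Note that $\kappa\le1$ implies $\theta>1$. Implicit constants depend only on $p$ and $\kappa$.

### 4.1 The LEVER Server

Let $\mathrm{Avg}(w,n)$ broadcast $w$ for $n$ consecutive rounds and return the $q$-weighted average of the releases. For $p\ge2$, let $\phi_0,\dots,\phi_{p-1}$ be the Lagrange basis polynomials for the nodes $\tau_k=k/(p-1)$.

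LEVER follows a path with steps of length at most $s\le r$. Set $J=\lfloor\log_2(r/s)\rfloor$. For $p\ge2$, $\theta\ne1$ and $0\le j<J$, define

$$\gamma=\min\Big\{1,\frac{|\theta-1|}{2\theta}\Big\},\qquad \mu_j=\frac{2^js}{r},\qquad \delta_j=\mu_j^\gamma+2^{-\gamma j},$$

$$A_j=(\delta_j/\mu_j^p)^{1/(p-1)},\qquad n_j=\big\lceil m(\mu_j/\delta_j)^\theta\big\rceil. \tag{2}$$

**Algorithm 1 (LEVER: estimate $\nabla f(z_i)$ at the next path point $z_i$).**

1. If $2^J$ divides $i$, return $\hat g_i=\mathrm{Avg}(z_i,\lceil m\rceil)$. We call this a *reset*.
2. Otherwise, if $p=1$, return $\hat g_i=\hat g_{i-1}$.
3. Otherwise, let $2^j$ be the largest power of two dividing $i$, put $i'=i-2^j$, and return
$$\hat g_i=\hat g_{i'}+\sum_{k=0}^{p-1}\big(\phi_k(1/A_j)-\phi_k(0)\big)\,\mathrm{Avg}\big(z_{i'}+\tau_kA_j(z_i-z_{i'}),\,n_j\big).$$

Three properties explain the design.

**1. Long probes shrink the noise.** Stretching a displacement by $A_j$ and interpolating back multiplies the measurement error by $O(1/A_j)$.

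**2. Each estimate uses each scale at most once.** Biased errors could add up linearly along a chain of one-step differences. The binary hierarchy prevents this.

**3. Shorter displacements allow longer probes.** For displacement $\lambda$ and probe length $R$, the bias is $O(l_pR^{p-1}\lambda)$. Finer levels can therefore probe farther, and when $\theta>1$ their total costs decrease geometrically.

### 4.2 The ECHO Defense

ECHO has a delay $n\ge0$ and a threshold $b>0$. Let $W_t=\mathrm{span}(w_1,\dots,w_t,y_1,\dots,y_{t-1})$, and let $\Pi_b$ be the projection onto the ball of radius $b$ about the origin. With $v_t=0$ for $t\le0$, ECHO computes

$$v_t=\Pi_b\big(P_{W_t^\perp}\nabla f(w_t)\big),\qquad y_t=\nabla f(w_t)-v_t+v_{t-n}. \tag{3}$$

It withholds the new component of the gradient and releases it $n$ rounds later. As in TIDE, the perturbation is a difference of two terms of one sequence. Here that sequence is computed from the gradients.

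### 4.3 Theoretical Analysis

#### 4.3.1 Gradient Recovery

**Theorem 4.2 (Recovery Along a Path).** *Suppose that Assumption 4.1 holds, the defense is weighted $(B,\kappa)$-cancelling, and $\theta\ne1$. Let $z_0,\dots,z_{N-1}$ be chosen adaptively with $\|z_i-z_{i-1}\|\le s\le r$. Then LEVER satisfies $\|\hat g_i-\nabla f(z_i)\|_{\rm rms}=O(\epsilon)$ for every $i$, and its number of rounds is*

$$O\big(m+N+Nm\,(s/r)^{\min\{1,\theta\}}\big).$$

The proof is in Appendix A.2. When $\theta>1$, all $N$ gradients cost $O(1)$ rounds each, plus the cost of $O(1)$ direct measurements per distance $r$ traveled.

#### 4.3.2 Convergence

From now on we assume

$$\epsilon\le l_1r\qquad\text{and}\qquad\Delta\ge C_p\,\epsilon r, \tag{4}$$

where $C_p\ge1$ is a constant fixed in Appendix A.4. Both inequalities hold for all small $\epsilon$.

**Theorem 4.3 (Upper Bounds).** *Under Assumption 4.1 and (4), a server achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ against every weighted $(B,\kappa)$-cancelling defense in the following number of rounds.*

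*(i) If $\theta>1$:*
$$O\Big(\frac{l_1\Delta}{\epsilon^2}+\frac{l_p^{1/p}\Delta}{\epsilon^{1+1/p}}\Big(\frac B\epsilon\Big)^{1/\kappa}\Big).$$

*(ii) If $\theta<1$, with $B_0=(l_1^p/l_p)^{1/(p-1)}$:*
$$O\Big(\frac{l_1\Delta}{\epsilon^2}\Big[1+\Big(\frac B{B_0}\Big)^{1/\kappa}\Big]+\Big(\frac B\epsilon\Big)^{1/\kappa}\Big).$$

*(iii) If $p=2$, the first term in (i) can be replaced by $l_1^{1/2}l_2^{1/4}\Delta\epsilon^{-7/4}$.*

**Theorem 4.4 (Lower Bound).** *Let $\kappa\in(0,1]$ and assume (4). ECHO with $b=15\epsilon$ and $n=\lfloor(B/2b)^{1/\kappa}\rfloor$ is $(B,\kappa)$-cancelling. In sufficiently high dimension, any server that achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ against it, for all losses satisfying Assumption 4.1, needs*

$$\Omega\Big(\frac{l_p^{1/p}\Delta}{\epsilon^{1+1/p}}\Big[1+\Big(\frac B\epsilon\Big)^{1/\kappa}\Big]\Big)\quad\text{rounds.}$$

The proofs are in Appendices A.3 and A.4. The required dimension is polynomial in the displayed bound. Combining the two theorems gives our main result.

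**Corollary 4.5 (Minimax Rate).** *Let $p\ge1$ and $\kappa\in(0,1]$. Suppose that (4) holds and $m\ge l_1r/\epsilon$, as is the case for all small $\epsilon$. Then*

$$T^*(\epsilon)=\Theta\big(l_p^{1/p}\Delta\,B^{1/\kappa}\,\epsilon^{-1-1/p-1/\kappa}\big).$$

*In particular, for telescoping defenses and large $T$, the minimax value of $\mathbb E\|\nabla f(\hat w)\|^2$ is $\Theta\big((l_p^{1/p}\Delta B/T)^{2p/(2p+1)}\big)$.*

**Remark 4.6 (Small Noise).** For $p=1$ the two theorems match for every $B$. For $p=2$, Zhang et al. (2026, Theorem 3.1) prove that randomized methods with exact gradients need $\Omega(l_1^{1/2}l_2^{1/4}\Delta\epsilon^{-7/4})$ queries when $\epsilon\le c\,l_1^2/l_2$ and $\Delta l_2^{1/2}\epsilon^{-3/2}\ge C$, for numerical constants $c,C$. In that range, Theorem 4.3(iii) is therefore also optimal for every $B$. For $p\ge3$ we do not claim optimality when $m<l_1r/\epsilon$.

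## 5 CONSEQUENCES FOR SPECIFIC DEFENSES

Table 1 lists the rates for the two accumulation laws that the TIDE paper compares.

**Table 1:** Minimax order of $\mathbb E\|\nabla f(\hat w)\|^2$ over all defenses with the given accumulation.

| Perturbation summed over $n$ rounds | $p=1$ | $p=2$ | $p=3$ | General $p$ |
|---|---|---|---|---|
| $O(\sqrt n)$, as for DPSGD | $T^{-1/2}$ | $T^{-4/7}$ | $T^{-3/5}$ | $T^{-2p/(3p+1)}$ |
| $O(1)$, as for TIDE | $T^{-2/3}$ | $T^{-4/5}$ | $T^{-6/7}$ | $T^{-2p/(2p+1)}$ |

### 5.1 Convergence Under TIDE

TIDE adds $\zeta_t=\xi_t+e_{t-1}$. Here the $\xi_t$ are independent $\mathcal N(0,a^2\sigma^2I_d)$ vectors, and $e_t=\beta e_{t-1}-(1-\beta)\xi_t$ is stationary, with $\beta\in[0,1)$. Put $\nu=a\sigma\sqrt d$.

**Proposition 5.1.** *TIDE is telescoping with $B=2\nu/\sqrt{1-\beta^2}$. It is also weighted $\big(\sqrt{12}\,\nu/(1-\beta),\,3/2\big)$-cancelling. Hence, with all other parameters fixed, a server attains*

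$$\mathbb E\|\nabla f(\hat w)\|^2=\begin{cases}O(T^{-12/13}),&p=2,\\ O(T^{-1+c})\ \text{for any fixed }c>0,&p=3,\\ O(T^{-1}),&p\ge4.\end{cases}$$

The proof is in Appendix A.5. With the first value of $B$ and $p=1$, Corollary 4.5 gives the order $\big(l_1^2\Delta^2a^2d\sigma^2/((1-\beta^2)T^2)\big)^{1/3}$. This agrees in every parameter with Theorem 4.4 of Anonymous (2027). The faster rates in Proposition 5.1 use TIDE's covariance in addition to telescoping, and they are upper bounds only.

### 5.2 Per-Round Noise and Safety

TIDE's safety margin is proportional to the norm of a single perturbation. ECHO shows that this norm does not determine the cost to training. Its perturbations have norm at most $30\epsilon$, yet it forces the worst-case round complexity of a class that allows perturbations of norm $B$.

A large norm also fails to conceal the training trajectory from a server that chooses its broadcasts. The server of Theorem 4.3(i) learns the clean gradient at each of its iterates to accuracy $O(T^{-p/(2p+1)})$ under any telescoping defense. Such a server lies outside TIDE's single-step threat model, so this does not contradict its single-round guarantee.

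## 6 CONCLUSION

Telescoping guarantees the rate $T^{-2p/(2p+1)}$ on losses with smoothness of order $p$, and it guarantees no more. LEVER attains this rate and ECHO enforces it. Our results are theoretical. The upper bounds assume known problem constants and inactive clipping at the probes, and the lower bound requires high dimension. The optimal rate under active clipping remains open.

## REFERENCES

Anonymous. More noise, less damage: Enhanced noise injection against gradient-inversion in federated learning. Under review at ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

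Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics*, 38:191–200, 1967.

X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. *NeurIPS*, 2023.

G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

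Y. Lu, S. Y. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

A. Orvieto, H. Kersting, F. Proske, F. Bach, and A. Lucchi. Anticorrelated noise injection for improved generalization. *ICML*, 2022.

S. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 21, 2020.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

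## A COMPLETE PROOFS

### A.1 Preliminary lemmas

**Lemma A.1 (Interpolated differences).** *Let $p\ge2$, $A\ge1$ and $c_k=\phi_k(1/A)-\phi_k(0)$. Put $\Lambda=\sum_k\max_{[0,1]}|\phi_k'|\ge1$. Then $\sum_k|c_k|\le\Lambda/A$, and for all $z,v$,*

$$\Big\|\sum_kc_k\nabla f(z+\tau_kAv)-\big(\nabla f(z+v)-\nabla f(z)\big)\Big\|\le\Lambda\,l_pA^{p-1}\|v\|^p .$$

*Proof.* The first claim follows from the mean value theorem. Let $P$ be the Taylor polynomial of $\nabla f$ at $z$ of degree $p-1$, so that $\|\nabla f(z+u)-P(u)\|\le l_p\|u\|^p/p!$. Interpolation is exact for $\tau\mapsto P(\tau Av)$, so $\sum_kc_kP(\tau_kAv)=P(v)-P(0)$. The remainders contribute at most $\big((\Lambda/A)A^p+1\big)l_p\|v\|^p/p!$, and $p!\ge2$. □

**Lemma A.2 (Output selection).** *Let $z_1,\dots,z_M$ be random points with estimates $\hat g_i$. Suppose $\|\hat g_i-\nabla f(z_i)\|_{\rm rms}\le\alpha$ for all $i$, and let $G=\frac1M\sum_i\|\hat g_i\|$. Choose $I$ uniformly among the $\lceil M/2\rceil$ indices with the smallest $\|\hat g_i\|$. Then $\|\nabla f(z_I)\|_{\rm rms}\le2\|G\|_{\rm rms}+\sqrt2\,\alpha$.*

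*Proof.* At least $M/2$ indices satisfy $\|\hat g_i\|\ge\|\hat g_I\|$, so $\|\hat g_I\|\le2G$. Each index is chosen with conditional probability at most $2/M$, so $\mathbb E\|\hat g_I-\nabla f(z_I)\|^2\le2\alpha^2$. □

We next recall the hard losses. Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$ and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-t^2/2}dt$, and define on $\mathbb R^K$

$$F(x)=-\Phi(x_1)+\sum_{j=2}^K\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big].$$

For $U\in\mathbb R^{d\times K}$ with orthonormal columns $u_j$, put

$$R=230\sqrt K,\qquad \rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad F_U(x)=F(U^\top\rho(x))+\frac{\|x\|^2}{10}.$$

**Lemma A.3 (Carmon et al., 2020, Lemmas 2 and 6 and the proof of Lemma 5).** *We have $F_U(0)-\inf F_U\le12K$. For each $q\ge1$, $D^qF_U$ is $\ell_q$-Lipschitz, where $\ell_q$ depends only on $q$. If $|\langle u_K,\rho(x)\rangle|<1$, then $\|\nabla F_U(x)\|>1/2$.*

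**Lemma A.4 (Hidden columns).** *Let $U$ be uniformly distributed. A randomized player makes at most $Q$ adaptive queries $w_t$ and sees $U^\top w_t$ after each. Between queries it may uncover columns of $U$. Suppose $d\ge CKQ\log(4KQ)$ for a large absolute constant $C$. Then, with probability at least $1/2$, every query satisfies*

$$|\langle u_j,w_t\rangle|\le\frac{\|w_t\|}{2R}\quad\text{for every column }u_j\text{ still covered when }w_t\text{ is chosen.} \tag{5}$$

*Proof.* Let $E_t$ be the span of the earlier queries and the columns uncovered before query $t$. Given the history, the law of $U$ is invariant under orthogonal maps that fix $E_t$ pointwise. This follows by induction: conditioning on $U^\top w$ preserves invariance under the maps that also fix $w$, and conditioning on a column preserves invariance under the maps that also fix that column.

Let $h_t$ be the unit vector along $P_{E_t^\perp}w_t$, or zero if that projection vanishes. Given the history, $h_t$ is fixed, while $P_{E_t^\perp}u_j$ is spherically symmetric in $E_t^\perp$ with norm at most one. With $\alpha=1/(4R\sqrt Q)$, the spherical cap bound gives

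$$\mathbb P(|\langle h_t,u_j\rangle|>\alpha)\le2e^{-(d-K-Q)\alpha^2/2}\le\frac1{2KQ}.$$

So with probability at least $1/2$, all these inner products are at most $\alpha$ in absolute value. Work on this event.

The nonzero $h_t$ are orthonormal. Let $H$ be the matrix with these columns, so that $\|H^\top U\|_{\rm op}\le\alpha\sqrt{KQ}\le1/2$. We can write $w_t=Hx+Ux'$ with $x'$ supported on the uncovered columns. Then

$$\|w_t\|^2\ge\|x\|^2+\|x'\|^2-\|x\|\|x'\|\ge\tfrac34\|x\|^2 .$$

For a covered column, $|\langle u_j,w_t\rangle|=|\langle H^\top u_j,x\rangle|\le2\alpha\sqrt Q\,\|w_t\|$, which is (5). □

### A.2 Proof of Theorem 4.2 (recovery along a path)

The length of every call to Avg is fixed in advance. Hence (1) applies to each call, even though the broadcast models are adaptive.

**Step 1 (resets).** A reset has rms error at most $\epsilon$. There are at most $1+N/2^J\le1+2Ns/r$ resets, which together cost $O(m+N+Nms/r)$ rounds. If $p=1$, each point is within distance $r$ of the latest reset point. Its error is then at most $\epsilon+l_1r=2\epsilon$, which completes that case. Assume from now on that $p\ge2$.

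**Step 2 (one difference).** Since $\mu_j\le1$ and $\gamma\le1$, we have $\delta_j\ge\mu_j^p$ and so $A_j\ge1$. At level $j$, the displacement satisfies $\|z_i-z_{i'}\|\le\mu_jr$. By Lemma A.1, the bias of the estimated difference is always at most

$$\Lambda l_pA_j^{p-1}(\mu_jr)^p=\Lambda\epsilon\delta_j .$$

By Minkowski's inequality, (1) and (2), the perturbations contribute an rms error of at most

$$\frac{\Lambda}{A_j}Bn_j^{-\kappa}\le\frac{\Lambda\epsilon}{A_j}\Big(\frac{\delta_j}{\mu_j}\Big)^{p/(p-1)}=\Lambda\epsilon\delta_j .$$

**Step 3 (total error).** Passing from $i$ to $i'$ deletes the lowest nonzero binary digit of $i$. Thus $\hat g_i$ is the sum of one reset estimate and at most one difference from each level. Its rms error is at most

$$\epsilon+2\Lambda\epsilon\sum_{j<J}\delta_j\le\Big(1+\frac{4\Lambda}{1-2^{-\gamma}}\Big)\epsilon .$$

**Step 4 (total cost).** Level $j$ is used at most $N2^{-j}$ times, at $pn_j$ rounds each. All differences together cost at most

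$$2pN+pNm\sum_{j<J}2^{-j}(\mu_j/\delta_j)^\theta .$$

Recall that $\gamma\theta\le|\theta-1|/2$. If $\theta>1$, use $\delta_j\ge\mu_j^\gamma$ and $2^{-j}=(s/r)/\mu_j$ to bound the $j$-th summand by $(s/r)\mu_j^{(\theta-1)/2}$. If $\theta<1$, use $\delta_j\ge2^{-\gamma j}$ to bound it by $(s/r)^\theta2^{-j(1-\theta)/2}$. Both series are geometric, so the sum is $O((s/r)^{\min\{1,\theta\}})$. □

### A.3 Proof of Theorem 4.3 (upper bounds)

It suffices to reach $\|\nabla f(\hat w)\|_{\rm rms}=O(\epsilon)$. Dividing $\epsilon$ by a constant then preserves (4) and the order of each bound.

**Step 1 (normalized descent).** Put $s=\epsilon/l_1\le r$ and $N=\lceil l_1\Delta/\epsilon^2\rceil$. Starting from $z_0=0$, use LEVER's estimates to run

$$z_{i+1}=z_i-s\,\hat g_i/\|\hat g_i\|,$$

with no move if $\hat g_i=0$. Writing $E_i=\|\hat g_i-\nabla f(z_i)\|$, smoothness gives

$$f(z_{i+1})\le f(z_i)-s\|\hat g_i\|+sE_i+l_1s^2/2 .$$

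Summing yields $\frac1N\sum_i\|\hat g_i\|\le\frac32\epsilon+\frac1N\sum_iE_i$. By Theorem 4.2 and Lemma A.2, the selected iterate has rms gradient $O(\epsilon)$.

**Step 2 (parts (i) and (ii)).** By (4), $N\le2l_1\Delta/\epsilon^2$ and $1\le Ns/r\le2\Delta/(\epsilon r)$. For $\theta>1$, Theorem 4.2 therefore gives (i). For $\theta<1$ it gives (ii), because

$$m(s/r)^\theta=\Big[\frac B\epsilon\Big(\frac{l_ps^p}{\epsilon}\Big)^{1/(p-1)}\Big]^{1/\kappa}=(B/B_0)^{1/\kappa}.$$

**Step 3 (the accelerated path).** For (iii), put $k=\lceil\sqrt{l_1r/\epsilon}\,\rceil$, $s=r/k$ and $M=\lceil\Delta/(\epsilon r)\rceil$. Starting from $z_0=u_0=0$, run $M$ epochs of $k$ iterations of

$$v_i=\Pi_s(u_i-a_i/l_1),\qquad u_{i+1}=\Pi_s(u_i-b_i/l_1),\qquad z_{i+1}=z_i+v_i .$$

Here $a_i$ and $b_i$ are LEVER's gradient estimates at $z_i+u_i/2$ and $z_i+v_i/2$. These $2kM$ points form a path with steps of length at most $s$. By Theorem 4.2 the cost is $O(kM+Mm)$, which is the claimed bound.

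**Step 4 (one iteration).** Let $g_i=\nabla f(z_i+v_i/2)$, and let $E_i$ now be the sum of the error norms of $a_i$ and $b_i$. For $\|c\|\le s$, the optimality conditions of the two projections give

$$\langle b_i,v_i-c\rangle\le\tfrac{l_1}2\big(\|u_i-c\|^2-\|u_{i+1}-c\|^2-\|u_i-v_i\|^2-\|v_i-u_{i+1}\|^2\big)+\langle b_i-a_i,v_i-u_{i+1}\rangle .$$

We have $\|b_i-a_i\|\le\frac{l_1}2\|u_i-v_i\|+E_i$. The last two squares absorb the contribution of the first summand, so

$$\langle g_i,v_i-c\rangle\le\tfrac{l_1}2\big(\|u_i-c\|^2-\|u_{i+1}-c\|^2\big)+4sE_i . \tag{6}$$

The midpoint rule also gives $f(z_{i+1})-f(z_i)\le\langle g_i,v_i\rangle+l_2s^3/24$.

**Step 5 (one epoch).** Let $\bar g$ be the mean of $g_i$ over an epoch. Sum (6) with $c=-s\bar g/\|\bar g\|$, or $c=0$ if $\bar g=0$, and divide by $ks=r$:

$$\|\bar g\|\le\frac{f(z_{\rm start})-f(z_{\rm end})}{r}+\frac{2l_1s}{k}+\frac{l_2s^2}{24}+\frac4k\sum_iE_i .$$

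Here $l_1s/k\le\epsilon$ and $l_2s^2\le\epsilon$. The average of $\|\bar g\|$ over the $M$ epochs therefore has rms value $O(\epsilon)$.

Let $\bar z$ be the epoch mean of the points $z_i+v_i/2$. These points lie within distance $r$ of $\bar z$, so Taylor expansion at $\bar z$ gives $\|\bar g-\nabla f(\bar z)\|\le l_2r^2/2=\epsilon/2$. Now apply Lemma A.2 to the $M$ points $\bar z$, with the epoch means of $b_i$ as estimates. □

### A.4 Proof of Theorem 4.4 (lower bound)

**Step 1 (ECHO cancels).** Over any $k$ consecutive rounds, the sum of $\zeta_t=v_{t-n}-v_t$ is a signed sum of at most $2\min\{k,n\}$ vectors of norm at most $b$. Its norm is therefore at most $2b\,n^\kappa k^{1-\kappa}\le Bk^{1-\kappa}$. This proves (1) for every loss and every server.

**Step 2 (the loss).** Put

$$\lambda=r\max\{1,\,3\ell_1,\,(3\ell_p)^{1/p}\},\qquad C_p=36\lambda/r,\qquad K=\Big\lfloor\frac{\Delta}{36\epsilon\lambda}\Big\rfloor .$$

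Then $K\ge1$ by (4). Let $f(w)=3\epsilon\lambda F_U(w/\lambda)$, with $U$ uniformly distributed. By Lemma A.3, the gap of $f$ is at most $\Delta$, and its two Lipschitz constants are at most $3\epsilon\ell_1/\lambda\le\epsilon/r\le l_1$ and $3\epsilon\ell_p/\lambda^p\le l_p$. So Assumption 4.1 holds.

**Step 3 (only one hidden column enters the gradient).** With $\rho=\rho(x)$,

$$\nabla F_U(x)=\frac{(I-\rho\rho^\top/R^2)\,U\,\nabla F(U^\top\rho)}{\sqrt{1+\|x\|^2/R^2}}+\frac x5 .$$

Suppose $k<K$ and $|\langle u_j,w\rangle|\le\|w\|/(2R)$ for all $j>k$. The vector $\rho(w/\lambda)$ is parallel to $w$ and has norm below $R$. Its coordinates along $u_j$, $j>k$, thus lie in $[-1/2,1/2]$, where $\Psi$ and $\Psi'$ vanish. It follows that $\partial_jF=0$ for $j>k+1$, and $|\partial_{k+1}F|\le\sup\Psi\cdot\sup\Phi'=e^{3/2}<5$. Therefore

$$\nabla f(w)=\alpha w+\sum_{j\le k}c_ju_j+a\,u_{k+1},\qquad|a|\le15\epsilon=b, \tag{7}$$

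where all coefficients are functions of $\|w\|$ and $U^\top w$.

**Step 4 (simulating ECHO).** Let a server use $T<K(n+1)$ rounds, and treat its output as $w_{T+1}$. We build a player for Lemma A.4, with $Q=K(n+1)$. It runs the server, uncovers columns in order, and stops if (5) fails or all columns are uncovered. Let $k_t$ be the number of columns uncovered before round $t$. We show by induction that, until it stops, the player reproduces ECHO's releases exactly, and that

$$W_t=\mathrm{span}(w_1,\dots,w_t,u_1,\dots,u_{k_t}). \tag{8}$$

This holds for $t=1$ with $k_1=0$. In round $t$, let $a_t$ be the coefficient $a$ in (7) for $k=k_t$. By (7) and (8), the projection $\Pi_b$ in (3) is inactive, so

$$v_t=a_t\big(u_{k_t+1}-P_{W_t}u_{k_t+1}\big),\qquad y_t=P_{W_t}\nabla f(w_t)+v_{t-n}.$$

The player knows the spanning vectors in (8) and their inner products with every column. It can therefore compute $P_{W_t}u_{k_t+1}$ and $P_{W_t}\nabla f(w_t)$. For the delayed term there are two cases.

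- If $t\le n$, or $a_{t-n}=0$, or $k_{t-n}<k_t$, then $v_{t-n}$ is a known vector in $W_t$. The player uncovers nothing.
- Otherwise $v_{t-n}$ is a nonzero multiple of $u_{k_t+1}$ plus a known vector in $W_t$. The player uncovers $u_{k_t+1}$.

In both cases the player obtains $y_t$, and (8) holds for $t+1$.

**Step 5 (counting rounds).** Uncovering a column in round $t$ requires $t>n$ and $k_{t-n}=k_t$. So the first column is uncovered no earlier than round $n+1$, and successive columns are uncovered at least $n+1$ rounds apart. Since $T<K(n+1)$, the column $u_K$ is never uncovered.

By Lemma A.4, with probability at least $1/2$, condition (5) holds for all queries, including $\hat w$. On this event Lemma A.3 gives $\|\nabla f(\hat w)\|>3\epsilon/2$. Thus $\mathbb E\|\nabla f(\hat w)\|^2\ge9\epsilon^2/8$ on average over $U$, and hence for some fixed $U$.

A successful server therefore needs at least $K(n+1)$ rounds. Finally, $K=\Omega(\Delta/(\epsilon r))$ and $n+1\ge\max\{1,(B/30\epsilon)^{1/\kappa}\}$. □

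### A.5 Proof of Proposition 5.1 (TIDE)

**Step 1 (uniform weights).** The recursion gives $\zeta_t=(e_{t-1}-e_t)/(1-\beta)$, and stationarity gives

$$\mathbb E\langle e_t,e_{t'}\rangle=\nu^2\,\frac{1-\beta}{1+\beta}\,\beta^{|t-t'|}. \tag{9}$$

Any sum of consecutive perturbations thus has rms norm at most $2\|e_t\|_{\rm rms}/(1-\beta)=2\nu/\sqrt{1-\beta^2}$.

**Step 2 (parabolic weights).** Take the classical weights

$$q_i=\frac{6i(n+1-i)}{n(n+1)(n+2)},$$

which arise from fitting a least-squares line to the prefix sums. They sum to one, and $q_0=q_{n+1}=0$. Summation by parts gives

$$\sum_{i=1}^nq_i\zeta_{t+i}=\frac1{1-\beta}\sum_{i=0}^n(q_{i+1}-q_i)\,e_{t+i}.$$

Since $\sum_{i=0}^n(n-2i)^2=n(n+1)(n+2)/3$,

$$\sum_{i=0}^n(q_{i+1}-q_i)^2=\frac{12}{n(n+1)(n+2)}\le\frac{12}{n^3}.$$

The symmetric matrix (9) has nonnegative entries and row sums at most $\nu^2$, so its operator norm is at most $\nu^2$. The weighted sum therefore has rms norm at most $\sqrt{12}\,\nu\,n^{-3/2}/(1-\beta)$.

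**Step 3 (rates).** With $\kappa=3/2$ we have $\theta=2p/(3(p-1))$.

- For $p=2$, $\theta>1$ and Theorem 4.3(i) gives $O(\epsilon^{-13/6})$ rounds.
- For $p=3$, condition (1) also holds with any $\kappa<3/2$. Then $\theta>1$, and Theorem 4.3(i) gives $O(\epsilon^{-4/3-1/\kappa})$ rounds. The exponent tends to $2$ as $\kappa\uparrow3/2$.
- For $p\ge4$, $\theta<1$ and Theorem 4.3(ii) gives $O(\epsilon^{-2})$ rounds.

Solving each bound for $\epsilon^2$ gives the stated rates. □
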